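\documentclass[pra,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb,bm,bbm}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\matele}[3]{\langle #1 | #2 | #3 \rangle}
\newcommand{\rk}{{\rm Rank}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\ii}{{\rm i}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\M}{{\cal M}}
\newcommand{\F}{{\cal F}}
\newcommand{\K}{{\cal K}}
\newcommand{\R}{{\cal R}}
\newcommand{\Sr}{{\cal S}_r}

\begin{document}

\title{Robustness of strictly-complete measurements from one matrix identity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A measurement is rank-$r$ strictly-complete if no state of rank at most $r$ shares its outcome probabilities with any other state. Baldwin, Deutsch, and Kalev showed, using a lemma of Kech, that for such a measurement convex estimators have an error linear in the noise, with a constant that depends only on the measurement. We give a self-contained proof that consists of one polynomial identity and one minimum over a compact set. It needs none of the three facts about eigenvalues on which the shortest earlier proof rests. The same identity handles measurements that fail on a nonempty set of measure zero. For these no uniform constant exists, and a state of rank $r$ obeys a linear bound exactly when it lies outside the closure of the failure set. We also give short proofs of strict-completeness for the element-probing measurements of Baldwin {\em et al.}
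\end{abstract}

\maketitle

\section{Introduction}
Quantum-state tomography (QST) becomes much cheaper when the state is known to be nearly pure, or nearly of low rank. In dimension $d$, a state of rank $r$ can be identified from ${\cal O}(rd)$ probabilities, whereas a general state requires about $d^2$~\cite{Flammia05,Heinosaari13,Goyeneche15}. An experiment, however, supplies only approximate probabilities, and it never prepares a state of exactly low rank. The saving is useful only if small errors of both kinds lead to a small error in the estimate.

Several authors have studied measurements that single out a low-rank state among {\em all} states~\cite{Wang11,Chen13,Carmeli14}, and have found that positivity can stabilize the reconstruction~\cite{Demanet14,Kalev15}. Baldwin, Deutsch, and Kalev~\cite{Baldwin16} call these measurements rank-$r$ strictly-complete. Their main result, Corollary~2 of Ref.~\cite{Baldwin16} (see also Ref.~\cite{Kalev15b}), is that strict-completeness alone makes the error of convex estimators linear in the noise. They deduce it from Lemma~V.5 of Kech~\cite{Kech15}, which carries the difficulty.

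The shortest complete proof we know is that of Carmeli {\em et al.}~\cite{Carmeli16}. It is written for $r=1$ and extends directly to every $r$. It minimizes the size of the measured signal over a compact set of matrices, and this step is prepared by three spectral facts. First, by Weyl's inequalities, a rank-$r$ state minus a positive matrix has at most $r$ positive eigenvalues. Second, by Weyl's perturbation theorem, the matrices with this property form a closed set. Third, by the decomposition into positive and negative parts, no such matrix other than zero lies in the kernel of the measurement~\cite{Wang11,Chen13,Carmeli14}.

Here we keep the minimization and dispense with all three facts. We describe the compact set by a projector, so that the first two are no longer needed, and we replace the third by an identity that is checked by multiplying out. As a by-product, the argument also works for measurements with a ``failure set.'' These include both constructions of Ref.~\cite{Baldwin16}, and Kech's lemma does not cover them.

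Two of the ideas involved are known. Our projector condition defines the usual tangent cone to the positive matrices. Yu {\em et al.}~\cite{Yu26}, working with local marginals, showed that a fixed state is linearly robust exactly when this cone meets the kernel trivially. Saunderson and Chandrasekaran~\cite{Saunderson20} used the observation that a kernel element in this cone produces a nearby low-rank matrix that is not uniquely determined. Our contribution is a polynomial formula for such a matrix, and the proof of the uniform bound that results from it.

Section~\ref{sec:def} fixes the definitions. The robustness theorem and its entire proof are in Sec.~\ref{ssec:main}, and nothing after that subsection is needed for it. We turn to failure sets in Sec.~\ref{ssec:failure} and to explicit measurements in Sec.~\ref{sec:ep}, and we conclude in Sec.~\ref{sec:end}.

\section{Strict-completeness in bounded-rank QST}\label{sec:def}
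A state is a $d\times d$ positive semidefinite (PSD) matrix of unit trace. A positive-operator valued measure (POVM) ${\cal E}$ is a list of PSD matrices $E_1,\ldots,E_m$ with sum $\id$. It defines a linear map on Hermitian matrices,
\begin{equation}
\M[X]=\bigl(\tr(E_1X),\ldots,\tr(E_mX)\bigr),
\end{equation}
whose components add up to $\tr X$. We fix $1\leq r\leq d$ and write $\Sr$ for the set of PSD matrices of rank at most $r$, with any trace.

\medskip
\noindent{\bf Definition~1:} The {\em failure set} $\F$ of a POVM consists of those $Y\in\Sr$ for which some PSD matrix $X\neq Y$ has $\M[X]=\M[Y]$. The POVM is {\em rank-$r$ strictly-complete} if $\F$ is empty. It is rank-$r$ strictly-complete {\em almost everywhere} if $\F$ has measure zero.
\medskip

Measure refers to volume on the manifold of PSD matrices of rank $r$. Reference~\cite{Baldwin16} uses one name for both notions, but the lemma behind its robustness result assumes the first. We will see in Theorem~2(c) that the result is false for every POVM with a nonempty failure set of measure zero. Theorem~1 therefore covers every case in which it holds.

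We fix any norm on $\mathbb{R}^m$ and any norm on the Hermitian matrices, and denote both by $\Vert\cdot\Vert$. The matrix norm is scaled so that $\Vert\Delta\Vert\leq1$ implies $-\id\leq\Delta\leq\id$, as is already the case for the Schatten $p$-norms. Constants may depend on the norms. The $p$-norms, however, agree up to factors bounded in terms of $d$ and $m$, so a single constant serves for all $p$.

\section{The robustness of strictly-complete measurements}\label{sec:robust}

\subsection{A uniform error bound}\label{ssec:main}
Given data ${\bm f}$ and a noise level $\epsilon\geq0$, we consider the estimators
\begin{equation}\label{prog1}
\hat X\in\arg\min_{X\geq0}\,{\cal C}(X)\;\;{\rm s.t.}\;\;\Vert\M[X]-{\bm f}\Vert\leq\epsilon,
\end{equation}
where ${\cal C}$ is any cost function, and
\begin{equation}\label{prog2}
\hat X\in\arg\min_{X\geq0}\,\Vert\M[X]-{\bm f}\Vert.
\end{equation}
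The following is Corollary~2 of Ref.~\cite{Baldwin16}.

\medskip
\noindent{\bf Theorem~1 (robustness):} For every rank-$r$ strictly-complete POVM ${\cal E}$ there is a constant $C_{\cal E}$ with the following property. Let $\sigma$ be any state, and let ${\bm f}=\M[\sigma]+{\bm e}$ with $\Vert{\bm e}\Vert\leq\epsilon$. Suppose that a state $\rho_0$ of rank at most $r$ satisfies $\Vert{\bm f}-\M[\rho_0]\Vert\leq\epsilon$. Then every solution of Eq.~\eqref{prog1} or Eq.~\eqref{prog2} obeys
\begin{equation}\label{bounds}
\Vert\hat X-\rho_0\Vert\leq C_{\cal E}\epsilon,\qquad\Vert\hat X-\sigma\Vert\leq2C_{\cal E}\epsilon.
\end{equation}

\noindent{\em Proof:} For an orthogonal projector $P$ write $Q=\id-P$. Let $\K$ be the set of pairs $(P,\Delta)$ of Hermitian matrices with
\begin{equation}\label{K}
P^2=P,\quad\tr P=r,\quad\Vert\Delta\Vert=1,\quad Q\Delta Q\geq0.
\end{equation}
This set is nonempty, closed, and bounded, so $\Vert\M[\Delta]\Vert$ attains a minimum $c$ on it. For $(P,\Delta)\in\K$, the matrix $Y=(\id-\Delta)P(\id-\Delta)$ belongs to $\Sr$, and
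\begin{equation}\label{identity}
\boxed{\;Y+\Delta=Q\Delta Q+P(\id-\Delta)P+\Delta P\Delta,\;}
\end{equation}
since both sides expand to $P+\Delta-P\Delta-\Delta P+\Delta P\Delta$. Each term on the right is PSD. Strict-completeness therefore gives $\M[Y+\Delta]\neq\M[Y]$, that is, $\M[\Delta]\neq{\bm 0}$. Hence $c>0$.

Now let $P$ project onto an $r$-dimensional subspace containing the range of $\rho_0$. For every PSD matrix $X\neq\rho_0$ we have $Q(X-\rho_0)Q=QXQ\geq0$, so $P$ and $(X-\rho_0)/\Vert X-\rho_0\Vert$ form a pair in $\K$. Thus
\begin{equation}\label{lipschitz}
c\,\Vert X-\rho_0\Vert\leq\Vert\M[X]-\M[\rho_0]\Vert\quad\text{for all }X\geq0.
\end{equation}
The vectors $\M[\rho_0]$, $\M[\sigma]$, and $\M[\hat X]$ all lie within $\epsilon$ of ${\bm f}$; in the case of Eq.~\eqref{prog2}, this is because $\hat X$ fits the data at least as well as $\rho_0$. By Eq.~\eqref{lipschitz}, both $\hat X$ and $\sigma$ lie within $2\epsilon/c$ of $\rho_0$. This gives Eq.~\eqref{bounds} with $C_{\cal E}=2/c$.\hfill$\square$
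\medskip

Convexity of ${\cal C}$ helps in computing $\hat X$, but it plays no part in the bound. Taking $\epsilon=0$ and $\sigma=\rho_0$ gives exact recovery from noiseless data, which is Corollary~1 of Ref.~\cite{Baldwin16}. As in the earlier proofs, the constant is defined by a minimization, and we obtain no estimate of its size.

\subsection{Measurements with a failure set}\label{ssec:failure}
Strict-completeness entered the proof only once, when it was applied to $Y$. If we shrink $\Delta$, then $Y$ approaches $P$. This suggests that uniqueness is needed only near the state being measured, and the next theorem confirms it. We write $\overline{\F}$ for the closure of $\F$.

\medskip
\noindent{\bf Theorem~2 (failure sets):} Let ${\cal E}$ be any POVM.

(a) Let $\R$ be a closed set of states of rank at most $r$ that is disjoint from $\overline{\F}$. Then the conclusion of Theorem~1 holds for all $\rho_0\in\R$, with a constant that depends only on ${\cal E}$ and $\R$.

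(b) If a state $\rho_0\in\overline{\F}$ has rank exactly $r$, then that conclusion fails at $\rho_0$ for every constant.

(c) If $\F$ has measure zero, so does $\overline{\F}$. If in addition $\F$ is nonempty, then no single constant serves for all states $\rho_0\in\Sr\setminus\F$.
\medskip

\noindent{\em Proof of (a):} Keep only those pairs in $\K$ for which $Q\rho=0$ for some $\rho\in\R$. Since $\R$ is compact, they form a compact set. The proof of Theorem~1 applies to this set once we show that $\M[\Delta]\neq{\bm0}$ on it. For $0<t\leq1$ put $G=\id-t\Delta$ and $Y_t=G(\rho+tP)G$. The range of $\rho+tP$ lies in that of $P$, so $Y_t\in\Sr$. Equation~\eqref{identity}, applied to $t\Delta$, shows that
\begin{equation}
Y_t+t^2\Delta=G\rho G+t\,(GPG+t\Delta)\geq0.
\end{equation}
If $\M[\Delta]={\bm0}$, then every $Y_t$ lies in $\F$. Letting $t\to0$ gives $\rho\in\overline{\F}$, a contradiction.\hfill$\square$
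\medskip

Parts (b) and (c) are proved in Appendix~\ref{app:failure}. By (a) and (c), a POVM that is strictly-complete almost everywhere gives a linear error bound at almost every state of rank $r$, with a constant that depends on the state.

\section{Element-probing measurements}\label{sec:ep}
An element-probing POVM (EP-POVM) is one whose probabilities determine a chosen set of entries of the density matrix~\cite{Baldwin16}. Any set of entries can be probed. Indeed, given Hermitian matrices $H_1,\ldots,H_n$ of unit norm, the operators $(\id+H_\mu)/2n$ and the remainder that completes their sum to $\id$ form a POVM. Its data are equivalent to $\tr X$ together with the numbers $\tr(H_\mu X)$.

Baldwin {\em et al.} analyze EP-POVMs with Schur complements and the additivity of inertia. Their two constructions can also be treated using only the null vectors of the state. This technique is familiar from facial reduction and rigidity theory~\cite{Krislock10,Alfakih10,Laurent13}. In both proofs below, $X$ is a PSD matrix with $\M[X]=\M[\rho]$, and we show that $\Delta=X-\rho$ vanishes.

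\subsection{Measurement of the first rows}
The first $r$ rows of a Hermitian matrix contain $(2d-r)r$ real parameters, so they can be probed with $(2d-r)r+1$ outcomes. This is the first construction of Ref.~\cite{Baldwin16}, which extends that of Flammia {\em et al.}~\cite{Flammia05}.

\medskip
\noindent{\bf Proposition~1.} If a POVM determines the first $r$ rows, and the leading $r\times r$ block of $\rho\in\Sr$ is invertible, then $\rho\notin\F$.
\medskip

\noindent{\em Proof.} The first $r$ columns of $\rho$ span its range. Any vector $u$ can therefore be turned into a null vector $v$ of $\rho$ by changing its first $r$ components. Since the first $r$ rows and columns of $\Delta$ vanish,
\begin{equation}
\matele{u}{\Delta}{u}=\matele{v}{\Delta}{v}=\matele{v}{X}{v}\geq0.
\end{equation}
Thus $\Delta$ is PSD. It is also traceless, so $\Delta=0$.\hfill$\square$

\subsection{Measurements that include the diagonal}
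The reconstruction procedure of Ref.~\cite{Baldwin16} is a sequence of steps of the following kind. Take a set $I$ of $\rk(\rho)$ indices for which the block $\rho_{II}$ is invertible. If $\rho_{II}$, $\rho_{Ij}$, and $\rho_{kI}$ are already known, then $\rho_{kj}=\rho_{kI}\rho_{II}^{-1}\rho_{Ij}$ and its conjugate $\rho_{jk}$ become known. We call this a {\em completion step}.

\medskip
\noindent{\bf Proposition~2.} Suppose that an EP-POVM determines the diagonal, and that completion steps recover all of $\rho\in\Sr$ from the measured entries. Then $\rho\notin\F$.
\medskip

\noindent{\em Proof.} We show by induction that $\Delta$ vanishes at every known entry. This is true of the measured entries. In a completion step, the columns indexed by $I$ span the range of $\rho$, so $\rho$ has a null vector $\ket{v}=\ket{j}+\sum_{i\in I}a_i\ket{i}$. All entries with both indices in $I\cup\{j\}$ are known, so $\matele{v}{X}{v}=\matele{v}{\rho}{v}=0$. Positivity gives $X\ket{v}=0$, and hence $\Delta\ket{v}=0$. Since $\Delta_{kI}=0$, the $k$th component of this equation reads $\Delta_{kj}=0$.\hfill$\square$
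\medskip

This is Proposition~1 of Ref.~\cite{Baldwin16} in the setting of its proof there. Its hypothesis is worded in that paper as rank-$r$ completeness, meaning uniqueness within $\Sr$ outside a set of measure zero. Appendix~\ref{app:example} shows that this weaker hypothesis would not suffice.

The second construction of Ref.~\cite{Baldwin16}, which extends that of Goyeneche {\em et al.}~\cite{Goyeneche15}, uses $4r+1$ bases that determine all $\rho_{jk}$ with $|j-k|\leq r$. It is given there when $d$ is a power of two, but such bases are easy to write down for any $d$. For each $\ell=1,\ldots,r$, sort the pairs $\{j,j+\ell\}\subset\{0,\ldots,d-1\}$ into two classes by the parity of $\lfloor j/\ell\rfloor$. The pairs in one class are disjoint. Each class thus gives two orthonormal bases, with vectors
\begin{equation}
\frac{\ket{j}\pm\ket{j+\ell}}{\sqrt2}\qquad\text{and}\qquad\frac{\ket{j}\pm\ii\ket{j+\ell}}{\sqrt2},
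\end{equation}
respectively, completed by the unused computational vectors. Differences of probabilities give the real and imaginary parts of $\rho_{j,j+\ell}$. One further basis, the computational one, gives the diagonal.

Now let $\rho\in\Sr$ have invertible blocks $\rho_{II}$ for $I=\{j+1,\ldots,j+r\}$, $0\leq j\leq d-r-2$. Taken in order of increasing $k-j$, each entry $\rho_{kj}$ with $k-j>r$ is obtained by a completion step with this $I$. Proposition~2 gives $\rho\notin\F$.

For both constructions, then, $\F$ lies in the closed set where one of the indicated $r\times r$ principal minors vanishes. On writing $\rho=W^\dagger W$ with $W$ of size $r\times d$, each minor becomes a nonzero polynomial in the real and imaginary parts of $W$, so this set has measure zero. Both measurements are therefore rank-$r$ strictly-complete almost everywhere. By Theorem~2(a), for each $\eta>0$ they are uniformly robust on the states in $\Sr$ whose indicated minors are at least $\eta$.

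\section{Summary and conclusions}\label{sec:end}
The robustness of strictly-complete measurements follows from Eq.~\eqref{identity}. The normalized estimation errors lie in a compact set, and the identity writes every member of that set as a PSD matrix minus a PSD matrix of rank at most $r$. A strictly-complete measurement detects each such difference, and by compactness it detects all of them with a uniform margin.

The low-rank matrix in this argument can be placed arbitrarily close to the target state. For this reason the method also determines which rank-$r$ states obey a linear bound when there is a failure set, and it gives a robustness guarantee for the element-probing constructions. Estimating the constants for particular measurements is a separate problem, which we have not addressed.

\appendix

\section{Proof of Theorem~2(b) and (c)}\label{app:failure}
We first note that if the conclusion of Theorem~1 holds at $\rho_0$ with a constant $C$, even just for convex cost functions, then
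\begin{equation}\label{necessary}
\Vert X-\rho_0\Vert\leq C\,\Vert\M[X-\rho_0]\Vert\quad\text{for all }X\geq0.
\end{equation}
To see this, take $\sigma=\rho_0$, ${\bm f}=\M[\rho_0]$, $\epsilon=\Vert\M[X-\rho_0]\Vert$, and ${\cal C}(Z)=\Vert Z-X\Vert$. The solution of Eq.~\eqref{prog1} is then $\hat X=X$.

(b) Choose $Y_n\in\F$ with $Y_n\to\rho_0$, and PSD matrices $X_n\neq Y_n$ with $\M[X_n]=\M[Y_n]$. Let $\Delta_n=(X_n-Y_n)/\Vert X_n-Y_n\Vert$, and let $P_n$ be a rank-$r$ projector with $Q_nY_n=0$. The pairs $(P_n,\Delta_n)$ lie in $\K$. A subsequence therefore converges to some $(P,\Delta)\in\K$, and this pair has $\M[\Delta]={\bm0}$ and $Q\rho_0=0$. Since $\rho_0$ has rank $r$, we have $\rho_0\geq2\lambda P$ for some $\lambda>0$.

For $0<t\leq1$, Eq.~\eqref{identity} with $-t\Delta$ in place of $\Delta$ rearranges to
\begin{multline}
P(\id+t\Delta)P+t\Delta+t^2\Delta P\Delta\\
=(\id+t\Delta)P(\id+t\Delta)+tQ\Delta Q\geq0.
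\end{multline}
As $P(\id+t\Delta)P\leq2P$, the matrix
\begin{equation}
X_t=\rho_0+\lambda\,(t\Delta+t^2\Delta P\Delta)
\end{equation}
is PSD. It satisfies $\Vert X_t-\rho_0\Vert=\lambda t+{\cal O}(t^2)$ and $\Vert\M[X_t-\rho_0]\Vert={\cal O}(t^2)$, which violates Eq.~\eqref{necessary} for small $t$. A second-order correction is used for the same purpose in Ref.~\cite{Yu26}.

(c) We use two standard facts: a projection of a semialgebraic set is semialgebraic, and the closure of a semialgebraic set is semialgebraic of the same dimension (Ref.~\cite{Bochnak98}, Secs.~2.2 and 2.8). The set $\F$ is a projection of the semialgebraic set of pairs $(Y,X)$ in Definition~1. A semialgebraic subset of $\Sr$ has measure zero exactly when its dimension is smaller than that of $\Sr$. If this holds for $\F$, it therefore holds for $\overline{\F}$.

Finally, suppose that $\F$ has measure zero and that one constant serves for all states in $\Sr\setminus\F$. These are dense among the states in $\Sr$, so by continuity Eq.~\eqref{necessary} holds for every state $\rho_0\in\Sr$. Then $\F$ contains no state. But $\F$ is invariant under positive scaling, and $0\notin\F$ because $\M$ determines the trace. Hence $\F$ is empty.\hfill$\square$

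\section{Rank-$r$ completeness and the diagonal}\label{app:example}
We exhibit an EP-POVM that determines the diagonal and is rank-$2$ complete, but whose failure set has positive measure. It is modeled on the behavior of complete bipartite frameworks in rigidity theory~\cite{Connelly17}. Let $d=6$, and probe exactly the diagonal and the entries $\rho_{jk}$ with $j\in\{0,1,2,3\}$ and $k\in\{4,5\}$. The letters $j$ and $k$ keep these ranges below. Every $\rho\in{\cal S}_2$ is the Gram matrix of vectors $w_0,\ldots,w_5\in\mathbb{C}^2$.

Outside a set of measure zero, the two vectors $w_k$ are independent and the four matrices $\ket{w_j}\bra{w_j}$ span the Hermitian $2\times2$ matrices. Suppose that vectors $w'_0,\ldots,w'_5\in\mathbb{C}^2$ give the same data. The measured $4\times2$ block has rank two, so the $w'_k$ are independent, and we can define $G$ by $G^\dagger w'_k=w_k$. The equalities $\langle w'_j|w'_k\rangle=\langle w_j|w_k\rangle$ then force $w'_j=Gw_j$. The diagonal gives $\matele{w_j}{(G^\dagger G-\id)}{w_j}=0$ for all $j$, so $G$ is unitary and the two Gram matrices coincide. The POVM is thus rank-$2$ complete.

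Now consider the open set of configurations in which every $w_j$ is close to $(1,0)$ and every $w_k$ is close to $(0,1)$. With $G={\rm diag}(1/2,2)$, replace $w_j$ by $Gw_j$ and $w_k$ by $G^{-1}w_k$. This preserves the measured off-diagonal entries and strictly shortens all six vectors. Adding a positive diagonal matrix to the new Gram matrix restores the diagonal. The result is a positive definite matrix with the same data as $\rho$, so every such $\rho$ lies in $\F$.

\end{document}
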